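\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Obs}{\mathsf{O}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of Osband's Principle\\ for Identification Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
On a sufficiently rich convex class of distributions, every identification
function of a functional is a matrix multiple of any given strict one. We give
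a short, self-contained proof of this theorem of Dimitriadis, Fissler and
Ziegel. The matrix is written down at the outset, and a single mixture
identity, used twice, shows that it is the right one.
\end{abstract}

\noindent
\textit{MSC2020 classes:} 62C07; 62F10

\section{Introduction and informal statement of the argument}

Many statistical functionals are solutions of a moment equation. The mean of
$Y$, for instance, is the only $x$ for which $x-Y$ has expectation zero. The
integrand of such an equation is called an identification function, and it is
the starting point for calibration tests \citep{NZ2017} and for moment
estimation \citep{NM1994}. \citet[Theorem 4]{DFZ2022} determined how much
freedom there is in choosing it. This note simplifies the proof of their
theorem.

We keep their notation. Let $\F$ be a class of Borel probability distributions
on an observation domain $\Obs\subseteq\R^d$. A functional
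$T\colon\F\twoheadrightarrow\A$ assigns to each $F\in\F$ a subset $T(F)$ of an
action domain $\A\subseteq\R^k$. A map $V\colon\A\times\Obs\to\R^k$ is
\emph{$\F$-integrable} if each $V(x,\cdot)$ is integrable under each $F\in\F$,
and we then put $\bar V(x,F)=\int V(x,y)\dd F(y)$.

\begin{definition}[Identification function]
Let $V\colon\A\times\Obs\to\R^k$ be $\F$-integrable. We call $V$ an
\emph{$\F$-identification function} for $T$ if $\bar V$ vanishes at all pairs
$(x,F)\in\A\times\F$ with $x\in T(F)$. We call it \emph{strict} if, in
addition, $\bar V$ vanishes at no other pair.
\end{definition}

Let $V$ and $V'$ be identification functions for $T$, with $V$ strict. The core
of the theorem is that, for a suitable matrix $h(x)$,
\[
\bar V'(x,F)=h(x)\bar V(x,F)\qquad\text{for all }F\in\F.
\]
The hypothesis supplies $k+1$ distributions $F_i$ for which the vectors
$\bar V(x,F_i)$ surround the origin. We \emph{define} $h(x)$ so that the
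equation holds for $F_1,\dots,F_k$. Mixing any $F$ with the $F_i$ then shows
that the error in the equation at $F$ is a non-positive multiple of the error at
$F_{k+1}$. This applies to $F_{k+1}$ itself. So the error at $F_{k+1}$ is zero,
and with it every other error.

\begin{exmp}[Mean and variance]
Two strict identification functions for the pair (mean, variance) are
\[
V(x,y)=\begin{pmatrix}x_1-y\\ x_2-(y-x_1)^2\end{pmatrix},\qquad
V'(x,y)=\begin{pmatrix}x_1-y\\ x_2+x_1^2-y^2\end{pmatrix}.
\]
For $x_2=s^2$ with $s>0$, let $F_1,F_2,F_3$ be the point masses at $x_1-s$,
$x_1$ and $x_1+2s$. The vectors $\bar V(x,F_i)$ are $(s,0)$, $(0,s^2)$ and
$(-2s,-3s^2)$, which surround the origin. Fitting the equation at $F_1$ and
$F_2$ gives
\[
h(x)=\begin{pmatrix}s&0\\2x_1s&s^2\end{pmatrix}
\begin{pmatrix}s&0\\0&s^2\end{pmatrix}^{-1}
=\begin{pmatrix}1&0\\2x_1&1\end{pmatrix},
\]
in agreement with \citet[Example 2]{DFZ2022}.
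\end{exmp}

\section{Formal statement and proof of main result}

\citet{DFZ2022} trace their theorem to \citet[Proposition 3.2.1]{Fissler2017}.
For the existence and continuity of $h$, they refer to the proof of
\citet[Theorem 3.2]{FZ2016}, which builds on \citet{Osband1985}. Two ideas below
come from that proof: mixing distributions until $\bar V$ vanishes, and
obtaining continuity by inverting a matrix locally. Related linear-algebraic
lemmas are given by \citet{FK2021} and \citet[Lemma 4.4]{Navas2026}. We use none
of these results, and compare the arguments in Remark~\ref{rem:comparison}. The
assumptions are those of \citet{DFZ2022}.

\begin{ass}\label{ass:rich}
The class $\F$ is convex. Each $x\in\interior(\A)$ admits
$F_1,\dots,F_{k+1}\in\F$ such that the convex hull of
$\bar V(x,F_1),\dots,\bar V(x,F_{k+1})$ is a neighbourhood of $0$ in $\R^k$.
\end{ass}

\begin{ass}\label{ass:dirac}
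Each point mass $\delta_y$, $y\in\R^d$, is the weak limit of a sequence in $\F$
whose members are supported in a common compact set $K\subset\R^d$.
\end{ass}

\begin{ass}\label{ass:reg}
Both $V(x,\cdot)$ and $V'(x,\cdot)$ are locally bounded for Lebesgue almost
every $x\in\interior(\A)$, and both are continuous at $y$ for Lebesgue almost
every $(x,y)\in\interior(\A)\times\Obs$.
\end{ass}

As in the original proof, locally bounded means bounded on $K\cap\Obs$ for each
compact $K\subset\R^d$. The original statement about the sign of $\det h$
tacitly takes $\interior(\A)$ to be connected, and we make this explicit in (b)
below. Remark~\ref{rem:sharp} shows that the theorem would be false without
either convention.

\begin{theorem}[\citealp{DFZ2022}]\label{thm}
Let $V\colon\A\times\Obs\to\R^k$ be a strict $\F$-identification function for
$T\colon\F\twoheadrightarrow\A\subseteq\R^k$.
\begin{enumerate}[label=\textup{(\roman*)}]
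\item
For every $h\colon\A\to\R^{k\times k}$ with invertible values, $h(x)V(x,y)$ is a
strict $\F$-identification function for $T$.
\item
Suppose that Assumption~\ref{ass:rich} holds for $V$. For every
$\F$-identification function $V'\colon\A\times\Obs\to\R^k$ for $T$, there is
exactly one $h\colon\interior(\A)\to\R^{k\times k}$ with
\begin{equation}\label{eq:main}
\bar V'(x,F)=h(x)\bar V(x,F)\qquad\text{for all }x\in\interior(\A),\ F\in\F.
\end{equation}
It has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item
If Assumption~\ref{ass:rich} holds for $V'$ too, then $\det h$ has no zeros.
\item
If $\bar V(\cdot,F)$ and $\bar V'(\cdot,F)$ are continuous for every $F\in\F$,
then so is $h$. If \textup{(a)} applies as well, then $\det h$ has constant sign
on each connected component of $\interior(\A)$, and thus on all of
$\interior(\A)$ when this set is connected.
\item
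Under Assumptions~\ref{ass:dirac} and~\ref{ass:reg}, we have
$V'(x,y)=h(x)V(x,y)$ for Lebesgue almost every
$(x,y)\in\interior(\A)\times\Obs$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm}]
In (i), the expectation $h(x)\bar V(x,F)$ exists and is zero exactly when
$\bar V(x,F)$ is.

For (ii), fix $x\in\interior(\A)$ and take $F_1,\dots,F_{k+1}$ from
Assumption~\ref{ass:rich}. By scaling, every vector in $\R^k$ is a non-negative
linear combination of the $\bar V(x,F_i)$. In particular these vectors span
$\R^k$, and we number them so that the first $k$ form a basis. For $z\in\A$, let
$M(z)$ and $M'(z)$ be the $k\times k$ matrices with columns $\bar V(z,F_i)$ and
$\bar V'(z,F_i)$, $i\le k$, respectively. The only candidate for $h(x)$ is
\[
h(x):=M'(x)M(x)^{-1}.
\]
Put $R(y)=V'(x,y)-h(x)V(x,y)$ and $\bar R(F)=\int R\dd F$. By construction,
$\bar R(F_i)=0$ for $i\le k$.

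Given $F\in\F$, write $-\bar V(x,F)=\sum_{i=1}^{k+1}a_i\bar V(x,F_i)$ with
$a_i=a_i(F)\ge0$. The mixture $G=(F+\sum_i a_iF_i)/(1+\sum_i a_i)$ lies in $\F$
and has $\bar V(x,G)=0$. Since $V$ is strict, $x\in T(G)$, and so
$\bar V'(x,G)=0$. Hence $\bar R(G)=0$, that is,
\begin{equation}\label{eq:key}
\bar R(F)+a_{k+1}(F)\,\bar R(F_{k+1})=0.
\end{equation}
Taking $F=F_{k+1}$ gives $\bar R(F_{k+1})=0$, because $1+a_{k+1}(F_{k+1})>0$.
Now \eqref{eq:key} says that $\bar R(F)=0$ for every $F\in\F$, which is
\eqref{eq:main}.

(a) The vectors $\bar V'(x,F)$, $F\in\F$, span $\R^k$, and by \eqref{eq:main}
they lie in the range of $h(x)$.

(b) Keep $x$ and the $F_i$ fixed. By \eqref{eq:main}, $M'(z)=h(z)M(z)$ for all
$z\in\interior(\A)$. As $M$ and $M'$ are continuous and $M(x)$ is invertible,
$h=M'M^{-1}$ near $x$, so $h$ is continuous at $x$. If $\det h$ has no zeros,
the intermediate value theorem gives the claim about its sign.

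(c) For almost every $(x,y)$, the function $R$ belonging to $x$ is locally
bounded and continuous at $y$. Fix such a pair, and take $G_n\to\delta_y$ and
$K$ from Assumption~\ref{ass:dirac}. Given $\varepsilon>0$, there is an
$L<\infty$ with
\[
\|R(u)-R(y)\|\le\varepsilon+L\min\{1,\|u-y\|\}
\qquad\text{for all }u\in K\cap\Obs,
\]
by continuity for $u$ near $y$ and by boundedness for the remaining $u$. Since
$\bar R(G_n)=0$, integration and the definition of weak convergence yield
\[
\|R(y)\|=\|\bar R(G_n)-R(y)\|
\le\varepsilon+L\int\min\{1,\|u-y\|\}\dd G_n(u)\longrightarrow\varepsilon .
\]
As $\varepsilon$ was arbitrary, $R(y)=0$.
\end{proof}

\begin{rem}\label{rem:comparison}
The main saving is in the existence of $h$. The argument of \citet{FZ2016}
forms, for each component of $V'$ and each $F$, two matrices with $k+2$ columns
and shows that their kernels agree. This is done first for non-negative vectors,
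and then for all vectors by perturbing a strictly positive kernel vector. The
rank--nullity theorem then produces a row of $h$. A second route uses a lemma of
\citet{FK2021}, restated in \citet[Lemma 37]{FFW2021}: if $f$ is a linear map
from the span of a convex set $C$ to $\R^k$ and $0\in\interior f(C)$, then
$C\cap\ker f$ spans $\ker f$. After proving this, one extends $\bar V(x,\cdot)$
and $\bar V'(x,\cdot)$ to the signed measures spanned by $\F$, deduces an
inclusion of kernels, and factors one map through the other.

On both routes, the work lies in passing from mixtures to signed combinations of
distributions. The substitution $F=F_{k+1}$ in \eqref{eq:key} removes that step.
There is also no map to be shown well defined, linear or extendable, since
$h(x)$ is a matrix from the start, and its defining formula is reused for
continuity. In (c), one inequality for $R$ replaces the appeal of
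\citet{DFZ2022} to Skorohod's representation, the continuous mapping theorem and
dominated convergence.

\citet[Lemma 4.4]{Navas2026} states the factorisation for general affine maps on
$\F$ with values in finite-dimensional spaces. The proof is deferred to a
supplement that we have not seen, so our comparison does not cover it.
\end{rem}

\begin{rem}\label{rem:sharp}
The sign of $\det h$ can differ between components of $\interior(\A)$, even if
$\A$ is connected and $T$ is point-valued and surjective. Let $\F$ consist of
all distributions on $\R^2$ with a finite mean $(m_1,m_2)$. Let
$T(F)=(m_1,m_1m_2)$, with range $\A=\{x\in\R^2\mid x_1\ne0\}\cup\{(0,0)\}$, and
put
\[
V(x,y)=\begin{pmatrix}x_1-y_1\\x_2-x_1y_2\end{pmatrix},\qquad
V'(x,y)=\begin{pmatrix}1&0\\0&x_1\end{pmatrix}V(x,y).
\]
Clearly $V$ is strict. So is $V'$, because the matrix is invertible for
$x_1\neq0$ and $V'=V$ at $x=(0,0)$. For $x\in\interior(\A)=\{x_1\neq0\}$, both
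$\bar V(x,\cdot)$ and $\bar V'(x,\cdot)$ map $\F$ onto $\R^2$. All three
assumptions hold and the expectations are continuous in $x$, yet
$\det h(x)=x_1$ takes both signs.

For (c), boundedness near each point of $\Obs$ would not suffice when $\Obs$ is
not closed. Let $\Obs=\R\setminus\{0\}$ and $\A=\R$, and let $T$ be the mean on
the convex class $\F$ of finitely supported $F$ with $\int y^{-1}\dd F(y)=0$.
The distributions $(n\delta_y+\delta_{-y/n})/(n+1)$, $y\neq0$, and
$(\delta_{1/n}+\delta_{-1/n})/2$ verify Assumption~\ref{ass:dirac}. Their means
are unbounded in both directions, which gives Assumption~\ref{ass:rich} for
$V(x,y)=x-y$. The function $V'(x,y)=x-y+1/y$ is continuous on $\A\times\Obs$ and
has $\bar V'=\bar V$. Thus $h=1$, although $V'$ and $V$ agree nowhere.
\end{rem}

\begin{rem}
The original version of (a) also assumes that $V'$ is strict, which was not
needed above. Conversely, strictness alone suffices, as recorded in
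\citet[Lemma 4.4]{Navas2026}. Indeed, by Assumption~\ref{ass:rich} for $V$,
every sufficiently short vector $c\in\ker h(x)$ equals $\bar V(x,F)$ for some
$F\in\F$. Then $\bar V'(x,F)=0$, so $x\in T(F)$ and $c=0$.

Finally, the proof of \eqref{eq:main} uses only that $\bar V'(x,\cdot)$ respects
mixtures and vanishes wherever $\bar V(x,\cdot)$ does. It therefore applies
unchanged to $\R^\ell$-valued $V'$, with $h(x)\in\R^{\ell\times k}$. It also
applies to the gradient of the expected score of a consistent scoring function,
where it gives the existence of $h$ in \citet[Theorem 3.2]{FZ2016}.
\end{rem}

\begin{thebibliography}{9}
\small

\bibitem[Dimitriadis et~al.(2022)]{DFZ2022}
Dimitriadis, T., Fissler, T., and Ziegel, J. (2022).
Osband's principle for identification functions.
\emph{Preprint}, arXiv:2208.07685.

\bibitem[Finocchiaro et~al.(2021)]{FFW2021}
Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021).
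Unifying lower bounds on prediction dimension of consistent convex surrogates.
\emph{Preprint}, arXiv:2102.08218.

\bibitem[Fissler(2017)]{Fissler2017}
Fissler, T. (2017).
\emph{On Higher Order Elicitability and Some Limit Theorems on the Poisson and
Wiener Space}. PhD thesis, University of Bern.

\bibitem[Fissler and Ziegel(2016)]{FZ2016}
Fissler, T. and Ziegel, J.~F. (2016).
Higher order elicitability and Osband's principle.
\emph{Annals of Statistics}, 44(4):1680--1707.

\bibitem[Frongillo and Kash(2021)]{FK2021}
Frongillo, R. and Kash, I.~A. (2021).
Elicitation complexity of statistical properties.
\emph{Biometrika}, 108(4):857--879.

\bibitem[Navas(2026)]{Navas2026}
Navas, P. (2026).
Characterizing M-estimators using canonical divergences from information
geometry. \emph{Preprint}, arXiv:2611.18141.

\bibitem[Newey and McFadden(1994)]{NM1994}
Newey, W.~K. and McFadden, D. (1994).
Large sample estimation and hypothesis testing.
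In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier.

\bibitem[Nolde and Ziegel(2017)]{NZ2017}
Nolde, N. and Ziegel, J.~F. (2017).
Elicitability and backtesting: Perspectives for banking regulation.
\emph{Annals of Applied Statistics}, 11(4):1833--1874.

\bibitem[Osband(1985)]{Osband1985}
Osband, K.~H. (1985).
\emph{Providing Incentives for Better Cost Forecasting}.
PhD thesis, University of California, Berkeley.

\end{thebibliography}

\end{document}
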